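# Cargo tunnel scheduling with unit loads: A short proof of strong NP-hardness for shuttle capacities of at least two

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a cargo tunnel, shuttles carry freight from a depot to small inner-city hubs. The cargo tunnel scheduling problem assigns shipments to departure slots, subject to due dates and to shuttle and hub capacities, so as to minimize the total time the shuttles are occupied. Sikora, Boysen, and Briskorn showed that this problem is strongly NP-hard even with consecutive slots, no limit on the number of slots used, zero unloading times, unit-size shipments, unit hub capacities, and shuttle capacity three. Their proof rests on Nonner's hardness theorem for capacitated max-batching. We give a short, direct reduction from 3-dimensional matching. Under the same restrictions, it covers every fixed shuttle capacity of at least two, whereas capacity one is solvable in polynomial time.

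**Keywords:** Cargo tunnel; Scheduling; Batching; Computational complexity.

## 1 Introduction

Cargo tunnels have been proposed as a way of taking freight off urban streets. Goods enter the tunnel at a depot outside the city, ride on shuttles to inner-city hubs, and wait there until they are collected. Because hubs are small, a shipment can arrive too early as well as too late, which limits the ways in which shipments can share a shuttle.

Sikora et al. [9] model this planning task as the cargo tunnel scheduling problem (CTSP). Their main complexity result, Theorem 3 of [9], states that CTSP stays strongly NP-hard in a very plain setting. The slots are consecutive and may all be used, unloading takes no time, all shipments have size one, each hub stores one shipment, and each shuttle carries three.

Their proof has two layers. The first is the hardness of capacitated max-batching on interval graphs, an open question until Nonner [8] settled it. The second translates max-batching into CTSP by means of two rescalings, an auxiliary hub with forced trips, and exchange arguments. We replace both layers by one elementary reduction. Our contributions are the following:

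- We prove Theorem 3 of [9] in full. The only outside result we use is the NP-completeness of 3-dimensional matching. For shuttle capacity three, the construction consists of one gadget with four hubs and twelve shipments, repeated for each triple.
- With the other restrictions unchanged, the same proof works for every fixed shuttle capacity of at least two. Capacity one is easy in this setting, so the bound is tight unless P = NP.

Section 2 discusses earlier work and the ideas we take from it. Section 3 defines the problem and contains the proofs, and Section 4 concludes.

## 2 Literature review

Three lines of work are relevant: (i) cargo tunnel scheduling, (ii) batching with compatibility constraints, and (iii) hardness proofs for other scheduling problems.

(i) Boysen et al. [2] coordinate tunnel transports with the tours of a delivery person, and Boysen et al. [3] study a polynomially solvable model with several hubs. The version treated here, with occupation time as the objective, is due to Sikora et al. [9]. Their proof is the closest earlier work, and we borrow two devices from it. One is that, at a hub of capacity one, the due date of a shipment acts as a release date for the next. The other is to scale distances so that distinct hubs are almost equally far from the depot. Both are justified from scratch below.

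(ii) Max-batching asks for a partition of a vertex-weighted graph into cliques of bounded size, each costing its largest weight. Nonner [8] proves NP-hardness for interval graphs and cliques of size at most three. For cliques of size at most two, the problem is solved by weighted matching [e.g. 1, Theorem 3.1], so this case cannot yield hardness for shuttle capacity two. Our reduction exploits a constraint that max-batching lacks, namely that each slot offers only one shuttle. Accordingly, it neither uses nor reproves Nonner's theorem.

(iii) Competition for time slots also arises in broadcast scheduling, whose version with release dates and deadlines is shown to be NP-complete by Chang et al. [4]. There, a broadcast serves any number of requests, but only for one page. In our reduction, the objective keeps different groups of shipments apart in a similar way. Our bookkeeping follows a familiar pattern in reductions from 3-dimensional matching, used for example by Lenstra et al. [7]: for an element lying in $n$ triples, $n-1$ dummy objects absorb the triples that are not chosen.

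In summary, we know of no earlier proof of Theorem 3 of [9] that avoids max-batching, and of no hardness result for shuttle capacity two under the same restrictions.

## 3 Problem description

Section 3.1 describes the problem informally and illustrates the mechanism behind the proof. Section 3.2 gives the formal definition, and Section 3.3 the complexity analysis.

### 3.1 Problem characterization, example, and assumptions

The hubs lie along a line that starts at the depot. In each departure slot, one shuttle can leave. It travels at constant speed, stops only to unload, and is occupied until its last delivery. A shipment takes up space in its hub from its delivery up to and including its due date.

*Example:* Suppose that unloading takes no time and that a hub ten time units from the depot has room for one shipment. Three shipments are due there at times 13, 16, and 19. They must therefore depart in slots 0–3, 4–6, and 7–9, respectively. Suppose also that only four shuttles can serve this hub. The first leaves in slot 0, the second in slot 3 or 4, the third in slot 6 or 7, and the fourth in slot 9 or 10.

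The departures 0, 4, 7, 10 work, with the shipments on the first three shuttles. If the second shuttle leaves in slot 3, however, it is too early for the second shipment, so the third shuttle must leave in slot 6. This is too early for the third shipment, so the fourth shuttle must leave in slot 9. One early departure thus forces two more. In our reduction, these three early departures represent the choice of a triple.

### 3.2 Problem definition

We restate the model of [9]. The depot is at position 0 of a tunnel of length $L$. The hubs $h\in H$ have distinct integer positions $0<p_h\le L$ and storage capacities $C_h^H$. For each slot $i$ in a set $I$ of nonnegative integers, one shuttle of capacity $C^V$ can leave the depot at time $i$. It needs $T$ time units per unit of distance and $P$ time units at each hub where it unloads. Each shipment $s\in S$ has a destination hub $h_s$, a size $c_s$, and a due date $d_s$.

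A solution assigns a slot $i_s\in I$ to every shipment $s$. A slot, or its shuttle, is *used* if it receives a shipment. Shipment $s$ is delivered at time
$$C_s=i_s+T\,p_{h_s}+P\,n_s,$$
where $n_s$ counts the hubs up to and including $h_s$ at which its shuttle unloads. A solution is feasible if

- (i) the shipments on each shuttle have total size at most $C^V$,
- (ii) $C_s\le d_s$ for every $s\in S$,
- (iii) at most a given number $C^I$ of slots is used, and
- (iv) for every $s\in S$, the shipments $s'$ with $h_{s'}=h_s$ and $C_{s'}\le d_s\le d_{s'}$ have total size at most $C^H_{h_s}$.

CTSP asks for a feasible solution that minimizes the total occupation time
$$O=\sum_{i\text{ used}}\max\{C_s-i\mid i_s=i\}.$$

### 3.3 Analysis of computational complexity

We call an instance a *unit instance* if
$$I=\{0,\dots,|I|-1\},\qquad P=0,\qquad C^I=\infty,\qquad C_h^H=1\ \ (h\in H),\qquad c_s=1\ \ (s\in S).$$

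In a unit instance, condition (iii) is void, and (ii) and (iv) reduce to time windows. To see this, call $\delta_s=d_s-T\,p_{h_s}$ the *cutoff* of shipment $s$, and let the shipments $1,\dots,n$ of one hub have cutoffs $\delta_1<\dots<\delta_n$. Condition (ii) says that $i_s\le\delta_s$. Shipment $s$ then fills the hub at time $d_s$, so (iv) says that $i_{s'}>\delta_s$ for all $s'>s$. With $\delta_0=-\infty$, the two conditions together are equivalent to
$$i_s\in(\delta_{s-1},\delta_s]\qquad\text{for } s=1,\dots,n. \tag{1}$$
We call this interval the *window* of $s$. The case of shuttle capacity one is now immediate.

**Theorem 1.** *On unit instances with $C^V=1$, CTSP is solvable in polynomial time.*

*Proof.* Every feasible solution has value $T\sum_{s}p_{h_s}$. If two shipments of one hub share a due date, (ii) and (iv) cannot both hold. Otherwise, by (1), we must match the shipments to distinct slots in their windows. This is a bipartite matching problem, in which the first $|S|$ slots of each window suffice. $\square$

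Our main result covers all larger capacities. The case $k=3$ is Theorem 3 of [9].

**Theorem 2.** *For every fixed integer $k\ge2$, CTSP is strongly NP-hard on unit instances with $C^V=k$.*

We reduce from the following problem, which is NP-complete [6; see also 5, problem SP1].

3-DIMENSIONAL MATCHING: Given disjoint sets $X,Y,Z$ of $q$ elements each and $m$ triples from $X\times Y\times Z$, decide whether there is a *perfect matching*, that is, a set of $q$ pairwise disjoint triples among them.

We may assume that every element lies in some triple, since otherwise the answer is no.

*Proof.* Number the triples $1,\dots,m$, and introduce a dummy element $0$ that is regarded as belonging to every triple. We construct a unit instance with $C^V=k$ and $T=1$. The occupation time of a used shuttle is then the position of its farthest destination.

Let $I=\{0,\dots,4m-1\}$. Divide $I$ into *blocks* $B_e$ of consecutive slots, one for each element $e$, where $|B_e|$ is the number of triples containing $e$. Block $B_0$ comes first, followed by the blocks of $X$, then those of $Y$, and then those of $Z$. Let $f_e$ and $l_e$ be the first and last slot of $B_e$.

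Set $M=4m(k+1)$ and $L=Mm+k+1$. For the $j$-th triple $(x,y,z)$, place the following $k+1$ hubs at positions $Mj+1,\dots,Mj+k+1$, in any order. Each hub receives one shipment per listed cutoff, whose due date is that cutoff plus the hub's position.

| Hubs | Cutoffs at each hub |
|---|---|
| $k-1$ *frame hubs* | $l_0,\ l_x,\ l_y,\ l_z$ |
| one *link hub* | $f_x,\ f_y,\ f_z$ |
| one *filler hub* | $4m-1$ |

These $4k$ shipments form *group* $j$. Finally, let
$$G^*=4(1+\dots+m)\qquad\text{and}\qquad K=M(G^*+1).$$
The construction takes polynomial time, and all its numbers are $\mathcal O(m^3)$. It thus suffices to show that a feasible solution with $O\le K$ exists if and only if a perfect matching exists. Call a solution *pure* if every used shuttle carries exactly $k$ shipments, all from one group.

*Step 1: A feasible solution has $O\le K$ if and only if it is pure.* Let $g_i$ be the largest group number on the used shuttle $i$, and let $G=\sum_i g_i$. The occupation time of shuttle $i$ lies between $Mg_i+1$ and $Mg_i+k+1$. At most $4m$ shuttles are used, so
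$$MG<O\le M(G+1).$$
As $G$ and $G^*$ are integers, $O\le K$ is equivalent to $G\le G^*$.

The group numbers of the shipments on shuttle $i$ add up to at most $kg_i$, with equality exactly if it carries $k$ shipments of group $g_i$. The group numbers of all shipments add up to $kG^*$. Hence $G^*\le G$, with equality exactly if the solution is pure.

*Step 2: A pure feasible solution yields a perfect matching.* The group of a triple $(x,y,z)$ has exactly four shuttles to itself. Denote their slots by $t_0<t_x<t_y<t_z$. Since $k\ge2$, the group has a frame hub. The four windows of this hub are disjoint, so its shipments ride on the four shuttles in order. Thus $t_e\le l_e$ for $e\in\{0,x,y,z\}$. Call the shuttle in slot $t_e$ an *$e$-shuttle*.

Over all groups there are exactly $|B_e|$ $e$-shuttles, and none leaves after the end of $B_e$. No two shuttles share a slot, so the $0$-shuttles fill $B_0$. The shuttles of the next element find all slots before their block taken, so they fill that block. By induction, the $e$-shuttles fill $B_e$ for every $e$.

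For each $x\in X$, select the triple $(x,y,z)$ with $t_x=f_x$. The windows $(f_x,f_y]$ and $(f_y,f_z]$ of its link hub must each contain one of its four slots. For the first window, $t_0$ and $t_x$ are too early and $t_z$ is too late, so $t_y=f_y$. For the second window, $t_0$, $t_x$, and $t_y$ are now too early, so $t_z=f_z$.

Each selected triple therefore occupies the first slots of the blocks of its three elements. Different groups use different slots, so the $q$ selected triples are pairwise disjoint in $X\cup Y\cup Z$.

*Step 3: A perfect matching yields a pure feasible solution.* Distribute the slots of each block $B_e$ among the triples containing $e$, one slot each. For $e\ne0$, give $f_e$ to the triple of the matching. Every triple $(x,y,z)$ obtains four slots $t_0,t_x,t_y,t_z$, with $t_e\in B_e$, and we load its group as follows.

- The four shipments of each frame hub take $t_0,t_x,t_y,t_z$.
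- If the triple is in the matching, the link shipments take $t_x,t_y,t_z$, which equal their cutoffs. Otherwise $t_0<f_x<t_x<f_y<t_y<f_z$, and they take $t_0,t_x,t_y$.
- The filler shipment takes the one slot of the four that has no link shipment.

Every shipment departs within its window, and every shuttle carries exactly $k$ shipments of one group. By (1), the solution is feasible, and it is pure. $\square$

## 4 Conclusions

We have shown directly from 3-dimensional matching that CTSP is strongly NP-hard on unit instances for every fixed shuttle capacity of at least two. This includes the theorem of Sikora et al. [9]. The objective gives each triple four shuttles of its own, a single hub passes an early departure from one of these shuttles to the next, and the uniqueness of slots makes the chosen triples disjoint.

The reduction concerns exact optimization and does not establish a constant relative gap between yes- and no-instances. How well unit instances can be approximated is a natural question for further work.

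## References

[1] K. Bouakaz and M. Boudhar. Compatibility graphs in scheduling on batch processing machines. *arXiv preprint arXiv:2309.02601*, 2023.

[2] N. Boysen, D. Briskorn, and J. Rupp. Optimization of two-echelon last-mile delivery via cargo tunnel and a delivery person. *Computers & Operations Research*, 151:106123, 2023.

[3] N. Boysen, D. Briskorn, J. Rupp, and S. Schwerdfeger. Jam in the tunnel: On urban freight tunnels, their operational scheduling, and unused transport capacity. *Service Science*, 16(3):184–201, 2024.

[4] J. Chang, T. Erlebach, R. Gailis, and S. Khuller. Broadcast scheduling: Algorithms and complexity. In *Proceedings of the 19th Annual ACM-SIAM Symposium on Discrete Algorithms*, pages 473–482, 2008.

[5] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. Freeman, 1979.

[6] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.

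[7] J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46:259–271, 1990.

[8] T. Nonner. Capacitated max-batching with interval graph compatibilities. *Theoretical Computer Science*, 613:79–93, 2016.

[9] C. G. S. Sikora, N. Boysen, and D. Briskorn. Last-mile logistics via cargo tunnel: Exact optimization approaches for the cargo tunnel scheduling problem. *OR Spectrum*, 47(3):743–780, 2025.
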